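# Distance correlation near one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two random vectors have distance correlation $\mathcal R=1$ only if one is the image of the other under a similarity. We determine how stable this statement is. Consider bounded random vectors in $\mathbb R^d$ whose diameters are at most a fixed multiple $\kappa\ge3$ of their distance standard deviations, and suppose that $\mathcal R^2\ge1-\varepsilon$. For fixed $d\ge2$ and $\varepsilon\to0$, the largest possible standardized mean residual from the best similarity is
$$\varepsilon^{1/4}\exp\bigl\{\lambda_d(\varepsilon)\sqrt{\log(1/\varepsilon)/8}\bigr\},$$
where $\lambda_d(\varepsilon)$ stays between two positive constants, both asymptotic to $\sqrt{\log d}$ for large $d$. Thus the critical Hölder exponent is $1/4$, and it is not attained even up to a power of the logarithm. The lower bound comes from a finite-dimensional imitation of Brownian motion on a Cantor set. In the same class the critical exponent is $1/2$ when $d=1$, and in growing dimension stability holds if and only if $d\varepsilon\to0$.

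*Key words:* distance correlation, Brownian covariance, similarity, stability, Procrustes analysis, additive constant.

## 1. Introduction

A coefficient of dependence is interpreted through its extreme values. For Pearson correlation the upper extreme is explained by an identity: the best linear predictor leaves the fraction $1-\rho^2$ of the variance. For *distance correlation* the upper extreme is described by Székely, Rizzo and Bakirov [16] and by Székely and Rizzo [14], Theorem 4(iv). If the sample coefficient equals one, then the two samples differ by a *similarity*, that is, an isometry followed by a dilation. See Lyons [9] for the population coefficient in metric spaces. This paper asks how much of that conclusion survives when the coefficient is only close to one.

Some control of the tails is necessary. A single outlier can bring the coefficient arbitrarily close to one for otherwise independent data (Raymaekers and Rousseeuw [11]; Leyder, Raymaekers and Rousseeuw [8]). Moreover, every value of $\mathcal R$ in $(0,1)$ is compatible with every value of $\rho$ in $(-1,1)$ (Edelmann, Móri and Székely [6]). Dimension also matters, since for fixed sample size the sample coefficient of independent vectors can tend to one as the dimension grows [15]. We know of no earlier quantitative stability theorem for $\mathcal R$.

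The closest positive results belong to classical scaling, where a configuration is recovered stably from its doubly centered *squared* distances (Sibson [13]; Arias-Castro, Javanmard and Pelletier [1]). They do not settle the question, because distance correlation centers the distances themselves, and this operation removes additive constants. The main task is to find how accurately all distances in a configuration can be lengthened by the same amount without leaving $\mathbb R^d$.

Suppose that the diameters of $X$ and $Y$ are at most $\kappa\ge3$ times their distance standard deviations, and that $\mathcal R^2\ge1-\varepsilon$. We obtain the following results on the worst standardized mean residual from a similarity.

(i) For fixed $d\ge2$ it is $\varepsilon^{1/4}\exp\{\Theta(\sqrt{\log(1/\varepsilon)})\}$. The constant in the exponential is determined asymptotically as $d\to\infty$.

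(ii) For $d=1$ it is $\varepsilon^{1/2+o(1)}$. The same upper bound holds in any fixed dimension if the covariance matrix of $X$ is uniformly nonsingular.

(iii) When $d$ varies, it tends to zero if and only if $d\varepsilon\to0$.

The factor in (i) has the shape familiar from Behrend's construction of sets without arithmetic progressions [4]. Here it occurs in both the upper and the lower bound. It is already present for real $X$ and planar $Y$, and it persists if boundedness is relaxed to an exponential moment condition.

The results are stated in Section 2. Section 3 contains the construction and Section 4 the matching upper bound. Unbounded vectors and growing dimension are treated in Section 5.

## 2. The modulus of stability

### 2.1. Motivation

**Notation.** The vectors $X$ and $Y$ take values in $\mathbb R^d$. If their dimensions differ, the shorter one is padded with zeros. We write $Z=(X,Y)$, and $z=(x,y)$ for a point of the support of $Z$. Primes on random variables denote independent copies, and $\operatorname{diam}X$ is the diameter of the support of $X$. For vectors with finite second moments, Theorems 7 and 8 of [14] give the distance covariance as
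$$\mathcal V^2(X,Y)=E|X-X'||Y-Y'|+E|X-X'|\,E|Y-Y'|-2E|X-X'||Y-Y''|. \tag{2.1}$$
The distance standard deviation is $\mathcal V(X)=\mathcal V(X,X)$, and $\mathcal R^2=\mathcal V^2(X,Y)/(\mathcal V(X)\mathcal V(Y))$. The sample coefficients are these quantities for the empirical distribution, so our upper bounds apply to them too.

If a segment is bent into the parabola $y=(x,\sqrt t\,x^2)$, its points move by order $\sqrt t$ and its distances change by order $t$. Then $1-\mathcal R^2=O(t^2)$, which suggests a residual of order $\varepsilon^{1/4}$.

Brownian motion provides a bending that is harder to detect. Let $W$ be the centered Gaussian process with covariance $|x|+|x'|-|x-x'|$, which defines Brownian covariance in [14]. Regard each $W(x)$ as a point of the Hilbert space $L^2$, so that
$$\|W(x)-W(x')\|^2=2|x-x'|. \tag{2.2}$$
The map $x\mapsto(x,\sqrt t\,W(x))$ changes a distance $u>0$ into
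$$\sqrt{u^2+2tu}=u+t+O(t^2/u).$$
The first-order change is a constant, which double centering removes. The question is how well (2.2) can be imitated in a fixed dimension.

### 2.2. Definitions

Fix $\kappa\ge3$ throughout.

**Definition 1.** A pair $(X,Y)$ of nonconstant bounded random vectors is *admissible* if $\operatorname{diam}X\le\kappa\mathcal V(X)$ and $\operatorname{diam}Y\le\kappa\mathcal V(Y)$. Its *standardized residual* is
$$\mathcal E(X,Y)=\inf_s\frac{E|Y-s(X)|}{\mathcal V(Y)},$$
where $s$ ranges over the similarities of $\mathbb R^d$. The *modulus of stability* is
$$\omega_d(\varepsilon)=\sup\{\mathcal E(X,Y):(X,Y)\text{ admissible in }\mathbb R^d,\ \mathcal R^2(X,Y)\ge1-\varepsilon\}.$$

**Definition 2.** Let $\Delta(z,z')=|y-y'|-|x-x'|$. Define $h$ and $g$ by
$$h(z)=E\Delta(z,Z')-\tfrac12E\Delta(Z,Z'),\qquad \Delta(z,z')=h(z)+h(z')+g(z,z'),$$
and put $\delta(X,Y)=\{Eg(Z,Z')^2\}^{1/2}$.

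The right side of (2.1) is the inner product of the two doubly centered distances, and $g$ is their difference. Hence
$$\delta^2(X,Y)=\bigl(\mathcal V(X)-\mathcal V(Y)\bigr)^2+2\mathcal V(X)\mathcal V(Y)(1-\mathcal R^2). \tag{2.3}$$
Since $g$ has mean zero given either argument,
$$\delta^2(X,Y)=\min_f E\{\Delta(Z,Z')-f(Z)-f(Z')\}^2. \tag{2.4}$$

Neither $\mathcal R$ nor $\mathcal E$ changes when $X$ and $Y$ are rescaled separately. For upper bounds on $\omega_d(\varepsilon)$ we may therefore take $\mathcal V(X)=\mathcal V(Y)=1/\kappa$. Then
$$\operatorname{diam}X\le1,\qquad\operatorname{diam}Y\le1,\qquad\delta(X,Y)\le\sqrt\varepsilon. \tag{2.5}$$
Whenever both diameters are at most one, $|\Delta|\le1$, $|h|\le3/2$ and $|g|\le4$.

### 2.3. Properties of the modulus

**Theorem 1.** *Let $d\ge2$, and define $\lambda_d(\varepsilon)$ by*
$$\omega_d(\varepsilon)=\varepsilon^{1/4}\exp\bigl\{\lambda_d(\varepsilon)\sqrt{\log(1/\varepsilon)/8}\bigr\}.$$
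*Put $b_d=\max(\sqrt2,\lceil d/2\rceil)$. For every integer $J\ge1$,*
$$\sqrt{\log b_d}\le\liminf_{\varepsilon\to0}\lambda_d(\varepsilon)\le\limsup_{\varepsilon\to0}\lambda_d(\varepsilon)\le\Bigl(1+\frac1{4J}\Bigr)\sqrt{\log(24Jd)}.$$
*The lower bound holds even if $X$ is confined to a line, $(X,Y)$ is uniform on a finite set, and arbitrary affine maps are allowed in $\mathcal E$.*

With $J=\lceil\log d\rceil$, both bounds are asymptotic to $\sqrt{\log d}$. Since $b_d>1$, no inequality $\omega_d(\varepsilon)\le C\varepsilon^{1/4}\log^A(1/\varepsilon)$ holds near zero when $d\ge2$.

**Theorem 2.** *Let $(X,Y)$ be admissible, with $\mathcal R^2\ge1-\varepsilon$ and $0<\varepsilon\le1/4$. Suppose that all $d$ eigenvalues of $\operatorname{Cov}(X)$ are at least $\tau\mathcal V^2(X)$, where $\tau>0$. Then*
$$\mathcal E(X,Y)\le C\varepsilon^{1/2}\exp\{C\sqrt{\log(1/\varepsilon)}\},$$
*where $C$ depends only on $d,\kappa,\tau$. Moreover, $\omega_1(\varepsilon)=\varepsilon^{1/2+o(1)}$ as $\varepsilon\to0$.*

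**Theorem 3.** *There is an absolute constant $C$ such that, for $d\ge2$ and $0<\varepsilon\le1$,*
$$\min\Bigl\{\frac1{20},\sqrt{\frac{(d-1)\varepsilon}{5}}\Bigr\}\le\omega_d(\varepsilon)\le C\kappa(d\varepsilon)^{1/24}.$$
*Thus $\omega_{d_n}(\varepsilon_n)\to0$ if and only if $d_n\varepsilon_n\to0$.*

The exponent $1/24$ serves only to locate the threshold and is not claimed to be optimal.

## 3. Brownian bending in finite dimension

We prove the lower bound of Theorem 1. The construction realizes (2.2) exactly at each scale of a Cantor set and reuses coordinates at distant scales. This way of approximating the Brownian helix is in the spirit of Kahane [7] and Assouad [2]. Here the ratios of successive scales are chosen so that every scale contributes equally to the bound on $\delta^2(X,Y)$.

### 3.1. The construction

If $d\ge3$, let $b=\lceil d/2\rceil$ and $\ell=2$. If $d=2$, let $b=2$ and $\ell=1$. In both cases $b^{\ell/2}=b_d$, and $\mathbb R^{d-1}$ contains $\ell$ disjoint blocks of $b-1$ coordinates. Constants in this section depend only on $d$.

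For $j\ge0$ and $0\le i\le b-1$, let $v_j(i)$ be the sum of the first $i$ basis vectors in block $j\bmod\ell$. Then
$$|v_j(i)-v_j(k)|^2=|i-k|.$$
For a large integer $m$, define
$$r_0=1,\qquad r_{j+1}=\beta_jr_j,\qquad \beta_j=\frac{b^{-(m-j)/\ell}}{4b}\qquad(0\le j\le m),$$
and let $0<t\le r_{m+1}$. Take independent digits, with $\xi_0$ uniform on $\{-1,0,1\}$ and $\xi_1,\dots,\xi_m$ uniform on $\{0,\dots,b-1\}$. Put
$$X=\xi_0+\sum_{j=1}^m r_j\xi_j,\qquad H=(1-|\xi_0|)v_0(1)+\sum_{j=1}^m\sqrt{2r_j}\,v_j(\xi_j),$$
$$Y=\bigl(X+t\xi_0/2,\ \sqrt t\,H\bigr)\in\mathbb R\times\mathbb R^{d-1}.$$
We identify $X$ with $(X,0)\in\mathbb R^d$.

As $m\to\infty$, both vectors converge uniformly to $(\xi_0,0)$. By (2.1), $\mathcal V^2(\xi_0)=40/81$. Both ratios $\operatorname{diam}/\mathcal V$ therefore tend to $9/\sqrt{10}<3$, and the pair is admissible for large $m$.

### 3.2. Its distance correlation

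Suppose that two digit strings first differ at position $j$. Write $a=|\xi_j-\xi_j'|$ and $\sigma_j=b^{-(m-j)/2}$, and note that $t/r_j\le\beta_j\le\sigma_j$. The later digits contribute at most $br_{j+1}\le r_j/4$ to $|X-X'|$. Hence $X-X'$ has the sign of $\xi_j-\xi'_j$, and
$$|X-X'|=r_j\{a+O(\sigma_j)\},\qquad |X-X'|\ge3r_j/4.$$

In $H-H'$, the terms after the $j$th have total length $O(\sqrt{r_{j+1}})$. If $\ell=1$, their inner product with the $j$th term is $O(r_j\sqrt{\beta_j})$. If $\ell=2$, consecutive terms are orthogonal, so this inner product is $O(\sqrt{r_jr_{j+2}})=O(r_j\beta_j)$, and it vanishes when $j+2>m$. In both cases it is $O(r_j\sigma_j)$. Consequently,
$$|H-H'|^2=\begin{cases}r_j\{2a+O(\sigma_j)\},&j\ge1,\\ 2-a+O(\sigma_0),&j=0.\end{cases}$$

Let $u=|X-X'|+t|\xi_0-\xi_0'|/2$ be the distance between the first coordinates of $Y$ and $Y'$. Expanding $\sqrt{u^2+t|H-H'|^2}$ gives
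$$\Delta=\frac t2|\xi_0-\xi_0'|+\frac{t|H-H'|^2}{2u}+O(t^2/r_j).$$
Up to $O(t\sigma_j)$, the first two terms are $0$ and $t$ when $j\ge1$. When $j=0$, they are $t/2$ and $t/2$ if $a=1$, and $t$ and $0$ if $a=2$. In every case,
$$\Delta=t\{1+O(\sigma_j)\}.$$

The first difference occurs at $j$ with probability at most $b^{1-j}$. With probability at most $b^{-m}$ the strings agree and $\Delta=0$. By (2.4) with $f=t/2$,
$$\delta^2(X,Y)\le Ct^2\Bigl(\sum_{j=0}^m b^{1-j}\sigma_j^2+b^{-m}\Bigr).$$
Thus (2.3) gives a constant $C_0$ such that, for large $m$,
$$1-\mathcal R^2(X,Y)\le C_0\,m\,b^{-m}t^2. \tag{3.1}$$

### 3.3. Its residual

Let $s$ be any affine map, and condition on $\xi_1,\dots,\xi_m$. Denote by $e_{-1},e_0,e_1$ the three values of $Y-s(X)$. Since $s(X)$ is affine in $\xi_0$,
$$|e_{-1}-2e_0+e_1|=2\sqrt t.$$
Hence $|e_{-1}|+|e_0|+|e_1|\ge\sqrt t$, and
$$E|Y-s(X)|\ge\sqrt t/3. \tag{3.2}$$

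It remains to choose $m$ and $t$. Put $\varepsilon_m=C_0mb^{-m}r_{m+1}^2$, with $r_{m+1}$ taken from the construction of depth $m$. Then
$$\log(1/\varepsilon_m)=(m^2/\ell)\log b+O(m).$$
Given a small $\varepsilon$, take the largest $m$ with $\varepsilon_m\ge\varepsilon$, so that $m\sim\sqrt{\ell\log(1/\varepsilon)/\log b}$. Choose $t\le r_{m+1}$ to make the right side of (3.1) equal to $\varepsilon$. Since $\mathcal V(Y)\le1$ for large $m$, (3.2) yields
$$\omega_d(\varepsilon)\ge\frac{\varepsilon^{1/4}b^{m/4}}{3(C_0m)^{1/4}}=\varepsilon^{1/4}\exp\Bigl\{(1+o(1))\sqrt{\log b_d\,\log(1/\varepsilon)/8}\Bigr\}.$$
This is the lower bound of Theorem 1. $\square$

## 4. The matching upper bound

We now bound the part $h(z)+h(z')$ of $\Delta$ that distance correlation ignores. The argument shows that a set on which $h$ is nearly constant and much larger than $g$ must contain a hierarchy of tight clusters, like the set in Section 3.

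Fix $d\ge1$ and $J\ge1$, and put
$$N=J(d+1)+1,\qquad B=24Jd\ge8N.$$
Unless stated otherwise, constants in this section depend only on $d$ and $J$.

### 4.1. Clustering

Adding a positive constant to all distances between distinct points of a finite Euclidean configuration produces an affinely independent configuration. This follows from Schoenberg [12]; compare the additive constant problem of multidimensional scaling [5]. We need a version that tolerates errors and allows the constant to vary.

**Lemma 1.** *Let $t>0$ and $0<\theta\le1$. Suppose that points $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R^d$ and numbers $h_i$, $1\le i\le N+1$, satisfy*
$$t\le h_i\le t(1+\theta^{1/(2J)}),\qquad |\Delta(z_i,z_j)-h_i-h_j|\le\theta t\quad(i\ne j).$$
*Then $\min_{i\ne j}|y_i-y_j|\le C_1\theta\max_{i,j}|y_i-y_j|$.*

*Proof.* Denote the minimum by $r$ and the maximum by $M$, and write $\Delta_{ij}=\Delta(z_i,z_j)$. For $i\ne j$ we have $\Delta_{ij}\ge t$. Thus $r>0$, and
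$$D_{ij}:=|y_i-y_j|+|x_i-x_j|\le2M.$$
Put $Q_{ij}=|y_i-y_j|^2-|x_i-x_j|^2=\Delta_{ij}D_{ij}$.

We use a standard low-rank expansion of the Cauchy kernel. With $w_i=(h_i-t)/(h_i+t)$, summing a geometric series gives
$$k_{ij}:=\frac1{2t}\sum_{l=0}^{J-1}(1-w_i)w_i^l(1-w_j)w_j^l=\frac{1-(w_iw_j)^J}{h_i+h_j}.$$
Here $0\le(w_iw_j)^J\le\theta/4$, so $|k_{ij}\Delta_{ij}-1|\le\theta$ for $i\ne j$. Hence, for all $i$ and $j$,
$$|k_{ij}Q_{ij}-D_{ij}|\le2\theta M. \tag{4.1}$$

Choose a unit vector $c\in\mathbb R^{N+1}$ satisfying the $N$ linear equations
$$\sum_i c_i=0,\qquad\sum_i c_i(1-w_i)w_i^l=0,\qquad\sum_i c_i(1-w_i)w_i^ly_i=0\qquad(0\le l<J).$$
Whenever $\sum_i a_i=0$, we have $\sum_{i,j}a_ia_j|u_i-u_j|^2=-2|\sum_i a_iu_i|^2$. Therefore
$$\sum_{i,j}c_ic_jk_{ij}Q_{ij}=\frac1t\sum_{l=0}^{J-1}\Bigl|\sum_i c_i(1-w_i)w_i^lx_i\Bigr|^2\ge0,$$
and (4.1) implies
$$-\sum_{i,j}c_ic_jD_{ij}\le2(N+1)\theta M. \tag{4.2}$$

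We bound the left side from below by a crude form of an estimate of Ball [3]. Since $\sum_i c_i=0$,
$$-\sum_{i,j}c_ic_j|y_i-y_j|=\frac1{2\sqrt\pi}\int_0^\infty\sum_{i,j}c_ic_je^{-u|y_i-y_j|^2}u^{-3/2}\,du.$$
The quadratic form in the integrand is nonnegative. For $u\ge r^{-2}\log(2N+2)$ its off-diagonal coefficients are at most $1/(2N+2)$, so the form is at least $1/2$. The whole expression is therefore at least $r/\{2\sqrt{\pi\log(2N+2)}\}$. The corresponding expression for the $x_i$ is nonnegative. Together with (4.2), this proves the lemma. $\square$

For a Borel subset $S$ of the support of $Z$ with positive probability, put
$$q(S)=\{E[g(Z,Z')^2\mid Z,Z'\in S]\}^{1/2},\qquad r(S)=\sup_{z,z'\in S}|y-y'|.$$
If $h\ge t$ on $S$ and $q(S)\le t$, some pair in $S$ has $g\ge-t$ and hence $\Delta\ge t$. In that case
$$r(S)\ge t. \tag{4.3}$$

**Lemma 2.** *Let $X,Y$ be bounded, $t>0$ and $0<\theta\le B^{-1/2}$. Suppose that $t\le h\le t(1+\theta^{1/(2J)})$ on $S$ and that $q(S)\le\theta t$. Then $S$ has a subset $S^*$ of positive probability with*
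$$q(S^*)\le\sqrt B\,\theta t,\qquad r(S^*)\le C_2\theta\,r(S).$$

*Proof.* All probabilities are conditional on $S$. Let $\theta_1=2\sqrt N\theta\le1$ and $r'=C_1\theta_1r(S)$, which is positive by (4.3). Call a pair *bad* if $|g|>\theta_1t$, and *close* if $|y-y'|\le r'$. By Lemma 1, every list of $N+1$ points of $S$ contains a bad or close pair.

Among $2N$ points there are consequently at least $N$ such pairs. Otherwise, deleting one member of each would leave at least $N+1$ points with none. Taking $2N$ independent points, we see that a random pair is bad or close with probability at least $N/\binom{2N}2\ge1/(2N)$. By Markov's inequality it is bad with probability at most $1/(4N)$. Hence it is close with probability at least $1/(4N)$.

Partition the $y$-space into cubes of side $2\sqrt d\,r'$, using a uniformly shifted grid. A close pair is separated with probability at most $1/2$. For some shift, the resulting cells $S_i$ of $S$ therefore have probabilities $p_i$ with $\sum_i p_i^2\ge1/(8N)$. Since
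$$\sum_i p_i^2q(S_i)^2\le q(S)^2,$$
some cell of positive probability has $q(S_i)^2\le8Nq(S)^2$. It also has $r(S_i)\le2dr'$. $\square$

### 4.2. Undoing the double centering

**Theorem 4.** *Suppose that $X$ and $Y$ have diameters at most one and that $\delta(X,Y)\le\delta$, where $0<\delta\le1/2$. Then*
$$E|h(Z)|\le C\delta\sqrt{\log(1/\delta)}\,\exp\Bigl\{\Bigl(1+\frac1{4J}\Bigr)\sqrt{\log B\,\log(1/\delta)}\Bigr\}. \tag{4.4}$$

*Proof.* We may assume $C_2\ge1$. Let $m$ be the least integer exceeding
$$2\sqrt{\log(1/\delta)/\log B}+4\log C_2/\log B,$$
and put $\theta=B^{-m/2}$ and $\gamma=\theta^{1/(2J)}$. Then
$$C_2^mB^{-m^2/4}<\delta,\qquad 1/\theta\le C\exp\{\sqrt{\log B\,\log(1/\delta)}\}. \tag{4.5}$$

Let $t\ge\delta$, and let $S\subset\{t\le h\le(1+\gamma)t\}$ have positive probability. We claim that $q(S)>\theta t$. If not, apply Lemma 2 repeatedly, with parameters $\theta_j=B^{-(m-j)/2}$ for $j=0,\dots,m-1$. The hypothesis on $h$ remains valid because $\theta_j\ge\theta$. The final set $S^*$ satisfies $q(S^*)\le t$ and
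$$r(S^*)\le\prod_{j=0}^{m-1}C_2\theta_j=C_2^mB^{-m(m+1)/4}<\delta\le t.$$
This contradicts (4.3) and proves the claim.

Now put $t_k=\delta(1+\gamma)^k$ and $p_k=P(t_k\le h<t_{k+1})$ for $k\ge0$. Since $h\le3/2$, at most $L=C\gamma^{-1}\log(1/\delta)$ of the $p_k$ are nonzero. The claim gives
$$\delta^2\ge Eg(Z,Z')^2\ge\theta^2\sum_k t_k^2p_k^2.$$
By the Cauchy–Schwarz inequality,
$$E\max(h,0)\le\delta+2\sum_k t_kp_k\le\delta+2\sqrt L\,\delta/\theta\le C\delta\sqrt{\log(1/\delta)}\,\theta^{-1-1/(4J)}.$$
Interchanging $X$ and $Y$ changes the sign of $h$, so the negative part has the same bound. Now (4.4) follows from (4.5). $\square$

### 4.3. From distances to positions

**Lemma 3.** *Suppose that $X$ and $Y$ have diameters at most one, and let $\eta>0$ satisfy $\eta\ge\delta(X,Y)+E|h(Z)|$. There is an isometry $s$ such that, with an absolute constant $C$:*

(i) $E|Y-s(X)|\le Cd^{1/4}\sqrt\eta$;

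(ii) *$E|Y-s(X)|\le C\eta/\mu$, provided that all eigenvalues of $\operatorname{Cov}(X)$ are at least $\mu>0$.*

The proof, given in the Appendix, applies known Procrustes inequalities after a change of measure.

*Proof of the upper bound in Theorem 1.* Normalize as in (2.5), apply Theorem 4 with $\delta=\sqrt\varepsilon$, and use Lemma 3(i). For $\varepsilon\le1/4$ this gives
$$\omega_d(\varepsilon)\le C\kappa\,\{\varepsilon\log(1/\varepsilon)\}^{1/4}\exp\Bigl\{\Bigl(1+\frac1{4J}\Bigr)\sqrt{\log B\,\log(1/\varepsilon)/8}\Bigr\}. \tag{4.6}$$
The factor $C\kappa\log^{1/4}(1/\varepsilon)$ contributes $o(1)$ to $\lambda_d(\varepsilon)$. $\square$

*Proof of Theorem 2.* The inequality follows in the same way from Lemma 3(ii), with $J=1$ and $\mu=\tau/\kappa^2$. If $d=1$, then $\mathcal V^2(X)\le E|X-X'|^2=2\operatorname{Var}X$, so the hypothesis always holds with $\tau=1/2$.

For the lower bound on $\omega_1$, let $X$ and $\Theta$ be independent symmetric signs and put $Y=X+\sigma\Theta$. This pair is admissible for small $\sigma$. Since $|\Delta|\le2\sigma$, (2.3) and (2.4) give $1-\mathcal R^2=O(\sigma^2)$. The symmetry of $\Theta$ gives $E|Y-s(X)|\ge\sigma$ for every $s$. Hence $\omega_1(\varepsilon)\ge c\sqrt\varepsilon$ for small $\varepsilon$. $\square$

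## 5. Extensions

### 5.1. Unbounded vectors

**Corollary 1.** *Theorem 1 remains true if admissibility means that $X$ and $Y$ are nonconstant and integrable, that*
$$E\exp\{|X-EX|/(\kappa\mathcal V(X))\}\le3,$$
*and that $Y$ satisfies the same inequality.*

*Proof.* The class has been enlarged, so only the upper bound needs proof. Center the vectors and scale them so that $\mathcal V(X)=\mathcal V(Y)=1/\kappa$. Let $T=\log(1/\varepsilon)$ and $A=\{|X|\le T,\ |Y|\le T\}$. Then $P(A^c)\le6\varepsilon$.

For small $\varepsilon$, (2.3) and (2.4) show that the law conditioned on $A$ has
$$\delta\le\sqrt{2\varepsilon}/(\kappa P(A))\le\sqrt\varepsilon.$$
After division by $2T$ this law satisfies (2.5). Theorem 4 and Lemma 3(i) then provide an isometry $s$ for which $E[|Y-s(X)|\mid A]$ is at most a constant times $T$ times the right side of (4.6).

In particular $|s(0)|\le3T$ for small $\varepsilon$. By the Cauchy–Schwarz inequality, $E[|Y-s(X)|;A^c]\le CT\sqrt\varepsilon$. Thus (4.6) holds with an extra factor $C\log(1/\varepsilon)$, which again contributes $o(1)$ to $\lambda_d(\varepsilon)$. $\square$

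### 5.2. Growing dimension

In high dimension, independent noise lengthens all distances by nearly the same amount.

**Example 1.** Let $X=\pm1/2$ with equal probabilities, and let $\Theta$ be independent of $X$ and uniform on the unit sphere of $\mathbb R^{d-1}$. For $0<\sigma\le1/20$, put
$$Y=\bigl((1+2\sqrt2\sigma)^{1/2}X,\ \sigma\Theta\bigr).$$
Then
$$|Y-Y'|^2=(|X-X'|+\sqrt2\sigma)^2-2\sigma^2\langle\Theta,\Theta'\rangle.$$
Hence $|\Delta-\sqrt2\sigma|\le\sqrt2\sigma|\langle\Theta,\Theta'\rangle|$, and $\delta^2(X,Y)\le2\sigma^2/(d-1)$.

Since $\mathcal V(X)=1/2$, (2.3) gives $0.42\le\mathcal V(Y)\le0.58$ and $1-\mathcal R^2\le5\sigma^2/(d-1)$. The pair is admissible because $\operatorname{diam}Y\le1.1$. By the symmetry of $\Theta$, we have $E|Y-s(X)|\ge\sigma$ for every $s$, so $\mathcal E\ge\sigma$.

This proves the lower bound of Theorem 3. The upper bound is proved in the Appendix.

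## 6. Summary

For admissible pairs in a fixed dimension, a distance correlation near one does imply approximate similarity. The critical exponent is $1/2$ for real variables and $1/4$ in every higher dimension. In the latter case a further loss of $\exp\{\Theta(\sqrt{\log(1/\varepsilon)})\}$ is unavoidable, and it is caused by the same Brownian geometry that defines the coefficient. In growing dimension the implication holds uniformly exactly when $1-\mathcal R^2=o(1/d)$. We have not determined whether $\lambda_d(\varepsilon)$ converges for each fixed $d$.

## Appendix: Proofs of statements

Write $D=|Y-Y'|+|X-X'|$ and $Q=|Y-Y'|^2-|X-X'|^2=\Delta D$. All constants below are absolute.

### A.1. Procrustes inequalities

Consider any bounded law of $(X,Y)$, with both vectors centered. Define $T,U:\mathbb R^d\to L^2$ by $Tv=\langle v,X\rangle$ and $Uv=\langle v,Y\rangle$. The operator $\Gamma=UU^*-TT^*$ has rank at most $2d$, and its kernel is the double centering of $-Q/2$.

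By the singular value decomposition, an orthogonal transformation of $X$ makes $T^*U$ symmetric and positive semidefinite. In this position, $a=E|Y-X|^2$ satisfies
$$a\le\sqrt{2d}\,\|\Gamma\|_{\rm HS},\qquad \mu_0a\le2\|\Gamma\|_{\rm HS}^2,\qquad a\le\|\Gamma\|_1. \tag{A.1}$$
Here $\mu_0$ is the least eigenvalue of $\operatorname{Cov}(X)$ and $\|\cdot\|_1$ is the trace norm. Such inequalities are known [1, 10, 17], and we include the short derivation.

Put $M=U+T$ and $F=U-T$. Then $2\Gamma=MF^*+FM^*$, and $F^*M$ is symmetric. Hence
$$2\|\Gamma\|_{\rm HS}^2=\operatorname{tr}(M^*MF^*F)+\operatorname{tr}\{(F^*M)^2\}\ge\operatorname{tr}(M^*MF^*F).$$
The matrix $M^*M$ dominates both $F^*F$ and $T^*T$, and $\operatorname{tr}F^*F=a$. This gives the first two inequalities.

For the third, put $G_X=TT^*$ and $G_Y=UU^*$. Polar decomposition gives
$$\operatorname{tr}T^*U=\|G_X^{1/2}G_Y^{1/2}\|_1\ge\operatorname{tr}(G_X^{1/2}G_Y^{1/2}).$$
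Therefore $a\le\|G_X^{1/2}-G_Y^{1/2}\|_{\rm HS}^2$. The Powers–Størmer inequality [10] states that, for positive operators, this is at most $\|G_X-G_Y\|_1$.

### A.2. Proof of Lemma 3

Let $w=\eta/(\eta+|h|)$. Then $E(1/w)\le2$, and $1/2\le Ew\le1$ by Jensen's inequality. Let $\widetilde E$ denote expectation when $Z$ and $Z'$ are independent, each with density $w/Ew\le2w$ relative to the original law. We retain the original $h$ and $g$.

We have $\widetilde Eh^2\le2\eta E|h|\le2\eta^2$ and $\widetilde Eg^2\le4\eta^2$. Thus $(\widetilde E\Delta^2)^{1/2}\le5\eta$. Since $D\le2$, the operator $\Gamma$ of the new law satisfies $\|\Gamma\|_{\rm HS}\le5\eta$. Also, for every function $f$,
$$(E|f|)^2\le E(1/w)\,E(wf^2)\le2\widetilde Ef^2. \tag{A.2}$$

Let $s$ be the isometry of Section A.1 for the new law, and take $f=|Y-s(X)|$. The first inequality in (A.1) gives (i).

For (ii), let $v$ be a unit vector and $f=\langle v,X-\widetilde EX\rangle$. Then $|f|\le1$, so $\mu\le Ef^2\le E|f|$. By (A.2), the new law has $\mu_0\ge\mu^2/2$. The second inequality in (A.1) and another use of (A.2) give (ii). $\square$

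### A.3. Proof of the upper bound in Theorem 3

Normalize as in (2.5), and translate so that $|X|,|Y|\le1$. Put $\zeta=\sqrt{d\varepsilon}$. Since $\mathcal E\le2\kappa$ in any case, we may assume $\zeta\le1$.

*Test kernels.* Consider any law on the support of $Z$. Let $f_1,\dots,f_n$ be orthonormal functions of mean zero, and put
$$\Pi=\sum_j\pm f_j(Z)f_j(Z'),$$
with any choice of signs. Then $E\Pi=0$ and $E\Pi^2=n$. For Hilbert-valued functions $F$ and $G$, Bessel's inequality gives
$$|E[\Pi\langle F(Z),G(Z')\rangle]|\le\|F\|_2\|G\|_2. \tag{A.3}$$
We have $|x-x'|=|x|+|x'|-\langle W(x),W(x')\rangle$, and $\|W(x)\|^2\le2$ for $|x|\le1$. Hence, for every real function $f$,
$$\bigl|E[\Pi\{f(Z)+f(Z')\}|X-X'|]\bigr|\le8\|f\|_2, \tag{A.4}$$
and the same holds with $Y$ in place of $X$.

*The size of $h$.* Let $0<\alpha\le1$, $\alpha\le t\le3/2$ and $0<\gamma\le1$. Suppose that $S=\{|h-t|\le\gamma\}$ has probability $p>0$, and work under the law conditioned on $S$, retaining the original $h$ and $g$. Then $\|g\|_2\le\sqrt\varepsilon/p$.

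Form $\Pi$, with plus signs, from an orthonormal basis of the span of the centered coordinates of $Y$. For Hilbert-valued $F$,
$$E[(1+\Pi)\|F(Z)-F(Z')\|^2]=2E\|F-EF\|^2-2\sum_j\|E(f_jF)\|^2\ge0, \tag{A.5}$$
with equality for $F=Y$. Writing $u=h(Z)+h(Z')-2t$, we have
$$|Y-Y'|^2=|X-X'|^2+4t|X-X'|+4t^2+\bigl\{2u(|X-X'|+2t)+u^2\bigr\}+k,$$
where $|k|\le6|g|$.

Multiply by $1+\Pi$ and take expectations. The left side vanishes. The first two terms on the right are nonnegative, by (A.5) with $F=X$ and $F=W(X)$. The term in braces contributes $O(\gamma)$ by (A.3) and (A.4). The last term contributes $O(\zeta/p)$ by the Cauchy–Schwarz inequality. Hence, for some $C\ge1$,
$$4t^2\le C(\gamma+\zeta/p).$$

Taking $\gamma=\alpha^2/C$ gives $p\le C\zeta/\alpha^2$. The interval $[\alpha,3/2]$ is covered by $O(\alpha^{-2})$ intervals of half-width $\gamma$, and negative values of $h$ are handled by interchanging $X$ and $Y$. Under the original law, therefore,
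$$P(|h|\ge\alpha)\le C\zeta/\alpha^4.$$
Since $|h|\le3/2$, the choice $\alpha=\zeta^{1/6}$ gives $\|h\|_2\le C\zeta^{1/6}$.

*The residual.* Under the original law, form $\Pi$ from the at most $2d$ eigenfunctions of $\Gamma$ with nonzero eigenvalues, using the signs of those eigenvalues. These functions have mean zero. Since $Q=\{h(Z)+h(Z')\}D+gD$, (A.4) and the Cauchy–Schwarz inequality give
$$\|\Gamma\|_1=-\tfrac12E(\Pi Q)\le C(\|h\|_2+\zeta)\le C\zeta^{1/6}.$$
By the third inequality in (A.1), some isometry $s$ satisfies $E|Y-s(X)|\le C\zeta^{1/12}$. Hence $\mathcal E(X,Y)\le C\kappa(d\varepsilon)^{1/24}$. $\square$
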